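# Binary convex regression: degrees of freedom and the resolution of the design

Claude

*Autonomous unpublished manuscript*

## Abstract

Isotonic regression on $n$ binary responses has $O(n^{2/3})$ degrees of freedom, whatever the covariates. We ask whether binary responses also limit the complexity of convex regression, whose fitted values are not block averages. The answer depends on the precision with which the covariates are recorded. For covariates in $\{1,\dots,N\}$, we show that the worst-case degrees of freedom has exact order $\min\{N,\ n^{3/10}N^{1/2},\ n\}$. In particular, when $N=n$ the isotonic exponent $2/3$ is replaced by $4/5$.

We then turn to real-valued covariates. Over all designs, the maximum is exactly $\lfloor n/2+\sqrt{n/2-1}\rfloor+1$. For independent uniform covariates, the maximum over binary responses is $(1+o_p(1))\,n/(2\log_2 n)$.

## 1 Introduction

Convex regression is, after isotonic regression, the most basic shape-constrained estimator (Hildreth, 1954; Groeneboom et al., 2001). Both project the responses onto a polyhedral cone. For both, the *degrees of freedom* is the dimension of the smallest face of the cone containing the fit (Meyer and Woodroofe, 2000; Chen et al., 2020). This is the number of distinct fitted values in the isotonic case, and the number of knots, endpoints included, in the convex case. With real responses either can equal $n$.

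Binary responses are different. Dimitriadis et al. (2023) showed that an isotonic fit to binary data has at most $3n^{2/3}$ distinct values. Rossellini et al. (2026) found the exact maximum, which is asymptotic to $3(4\pi^2)^{-1/3}n^{2/3}$. Their argument uses the fact that each fitted value is the average response on its level set, and that few fractions have small denominators. It covers every algorithm with this *level-set averaging* property.

Convex regression does not have this property. Its fitted values solve a linear system that couples all of its pieces, so they need not have small denominators. It also depends on the distances between covariates, and not only on their order. Does a binary response still force the fit to be simple? To our knowledge this question has not been studied, and no nontrivial deterministic bound is known.

Our first contribution answers it for covariates on a grid (Theorem 1). We determine the worst case up to constants for every sample size $n$ and grid size $N$. It is sublinear in $n$ if and only if $N=o(n^{7/5})$.

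Our second contribution shows what remains without the grid. For arbitrary designs we find the exact maximum, which is slightly more than $n/2$ (Theorem 4). For a uniform random design, binary responses save a logarithmic factor and no more, and we identify the leading constant (Theorem 5).

## 2 Degrees of freedom result

Given $x\in\mathbb R^n$ and $y\in\{0,1\}^n$, we study
$$\hat f\in\arg\min_{f\text{ convex}}\ \sum_{i=1}^n (y_i-f(x_i))^2 .$$
Ties among the $x_i$ are allowed, and their distinct values are called *sites*. The fit is unique at the sites, and we interpolate linearly between them. An *interior knot* is a site where the slope of $\hat f$ strictly increases. The *knots* are the interior knots together with the first and last sites, and $\hat k(x,y)$ is their number. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

**Theorem 1.** *For all $n,N\ge1$, with $\Psi=\min\{N,\ n^{3/10}N^{1/2},\ n\}$,*
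$$c\,\Psi\ \le\ \max_{x\in\{1,\dots,N\}^n}\ \max_{y\in\{0,1\}^n}\hat k(x,y)\ \le\ C\,\Psi .$$

**Remark 1.** There are two transitions. When $N\le n^{3/5}$, a constant fraction of the grid points can be knots. When $N\ge n^{7/5}$, a constant fraction of the observations can be knots. The middle term applies in between.

**Remark 2.** The upper bound is deterministic. It gives $\hat k\le Cn^{4/5}$ for the equispaced design $x_i=i$, and for any covariates rounded to $n$ equally spaced values. The lower bound chooses the design as well as the responses, and it uses ties.

### 2.1 Optimality conditions

For $v\in\mathbb R^n$ define
$$u_v(t)=\sum_{i=1}^n v_i\,(t-x_i)_+ ,\qquad\text{so that}\qquad u_v'(t+)=\sum_{x_i\le t}v_i .$$
Call $v$ *balanced* if $u_v$ vanishes to the right of the last site, that is, if $\sum v_i=\sum v_ix_i=0$. A continuous piecewise linear $f$ with slope jumps $\kappa_f(t)$ is an affine function plus $\sum_t\kappa_f(t)(t-x)_+$. Hence, for balanced $v$,
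$$\sum_i v_if(x_i)=\sum_t\kappa_f(t)\,u_v(t).\tag{1}$$
The conditions for projection onto a cone now give the standard characterization (Groeneboom et al., 2001). A convex $f$ that is linear between sites equals $\hat f$ if and only if $v_i=f(x_i)-y_i$ satisfies
$$v\text{ is balanced},\qquad u_v\ge0,\qquad u_v=0\text{ at the knots of }f.\tag{2}$$
We write $\hat u$ for this function $u_v$.

**Lemma 2.** *(a) At a knot $t$ we have $\hat u'(t-)\le0\le\hat u'(t+)$. Thus $\hat f(t)$ is at least the mean response at $t$, and $\hat f\ge0$ at all sites. (b) At every interior knot, $\hat f<1$.*

*Proof.* Part (a) holds because $\hat u$ is minimized at $t$. For (b), suppose $\hat f(t)\ge1$ at an interior knot. Either the slope to the left of $t$ is negative or the slope to its right is positive, and by reflection we may assume the former. Then $\hat f>1$ at all sites to the left of $t$. This gives $\hat u'(t-)>0$, contradicting (a). ∎

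### 2.2 Proof of Theorem 1

For the upper bound, an integer determinant attached to five consecutive knots takes the place of a fraction with small denominator. For the lower bound, we build a sample for which a parabola nearly satisfies (2).

**Upper bound.** Clearly $\hat k\le\min\{n,N\}$. Let $t_0<\dots<t_4$ be consecutive interior knots, and put
$$S=t_4-t_0,\qquad L=\#\{i:t_0<x_i<t_4\},\qquad \kappa=\sum_{j=1}^3\kappa_{\hat f}(t_j).$$
We first show that
$$6\,\kappa L^3S^6\ge1.\tag{3}$$
For $j=1,2,3$, consider the hat function
$$h_j(x)=\frac{(t_{j+1}-x)_+-(t_j-x)_+}{t_{j+1}-t_j}-\frac{(t_j-x)_+-(t_{j-1}-x)_+}{t_j-t_{j-1}} .$$
By (2), $\sum_ih_j(x_i)y_i=\sum_ih_j(x_i)\hat f(x_i)$. Let $D$ be the $3\times3$ determinant with rows $\sum_ih_j(x_i)\,(1,x_i,y_i)$. The $5\times5$ matrix with rows
$$\big(1,\ t_j,\ u_{\mathbf 1}(t_j),\ u_x(t_j),\ u_y(t_j)\big),\qquad j=0,\dots,4,$$
has integer entries. Taking difference quotients of consecutive rows, and then differences, shows that its determinant is $D\prod_{j=0}^3(t_{j+1}-t_j)$. So either $D=0$ or $|D|\ge S^{-4}$.

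Suppose $D=0$. Then there is a function $\phi$ with $\sum_ih_j(x_i)\phi(x_i)=0$ for $j=1,2,3$, where $\phi$ is either a nonzero affine function or $\hat f$ plus an affine function. The first case is impossible, since $\phi$ would vanish in both $(t_0,t_2)$ and $(t_2,t_4)$. In the second case, $\phi\le0$ somewhere in each of these intervals. Since $\phi$ is convex with a kink at $t_2$, we get $\phi(t_2)<0$. Set
$$h=\phi(t_1)_+h_1+\phi(t_2)h_2+\phi(t_3)_+h_3 .$$
If $\phi(t_3)>0$, then $h=\phi$ on $[t_2,t_3]$ and both are nonnegative on $[t_3,t_4]$. Otherwise both are nonpositive on $[t_2,t_3]$, and $h=0$ on $[t_3,t_4]$. The same holds to the left of $t_2$, so $h\phi\ge0$ everywhere. Hence $\sum_ih(x_i)\phi(x_i)\ge\phi(t_2)^2>0$, a contradiction.

Thus $|D|\ge S^{-4}$. By column operations we may replace $x_i$ by $x_i-t_0$, and $y_i$ by the difference at $x_i$ between $\hat f$ and the line agreeing with it on $[t_0,t_1]$. The three columns are then bounded by $L$, $LS$ and $\kappa LS$. So $|D|\le6\kappa L^3S^2$, which proves (3).

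By reflection, it suffices to count the interior knots with nonnegative slope on their right. Split these into disjoint groups of five consecutive knots, with at most four left over. Let $b$ be the last interior knot, and for each group put $R=b-t_4$. Lemma 2 gives $\sum\kappa R\le\hat f(b)\le1$, where the sum is over groups.

There are $O(\log 2N)$ groups with $R<S$, because the distance to $b$ halves across each of them. Every other group satisfies $SR^{-1/6}\le C\int_{t_0}^{t_4}(b-t)^{-1/6}dt$. By (3) and Hölder's inequality, the number of these groups is at most
$$\sum(6\kappa R)^{1/10}L^{3/10}\big(SR^{-1/6}\big)^{6/10}\le C\,n^{3/10}\big(N^{5/6}\big)^{6/10}=C\,n^{3/10}N^{1/2}.$$

**Lower bound.** We show that, for a large constant $A$, some sample has $\hat k\ge ck$ whenever $k$ is a power of two and $L,S$ are integers with
$$L,S\ge A,\qquad L^3S^5\ge k^2,\qquad n\ge9kL,\qquad N\ge4kS.\tag{4}$$
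This suffices. The bound is trivial for bounded $\Psi$. Otherwise take $k$ to be the largest power of two below a small multiple of $\Psi$, with $L=\lfloor n/(9k)\rfloor$ and $S=\lfloor N/(4k)\rfloor$.

Put $M=kS$, $m=kL$ and $\rho=L/S$. After a translation, we may use the integers in $[-M,2M+1]$ as sites.

*Step 1: placing observations.* Draw $\alpha,\gamma$ uniformly from $[0,1)$ and $\beta$ uniformly from $[-1,0)$, independently. With $\delta$ the constant in Lemma 3 below, let
$$g(x)=\tfrac13+\delta\big(\gamma+(1+x/M)^2\big).$$
We fill $[0,M)$ with observations from left to right, and track
$$u(t)=\alpha+\beta t+\sum_i(g(x_i)-y_i)(t-x_i)_+ .$$
Say that $u$ is *settled* at $t$ if $u(t)\in[0,1)$ and $u'(t-)\in[-1,0)$. It is settled at $0$.

A linear functional $\mu$ on polynomials of degree at most three is *integral* if $\mu(P)\in\mathbb Z$ whenever $P(\mathbb Z)\subseteq\mathbb Z$. It is enough to check this on the basis $\binom{x-t}{r}$, $0\le r\le3$, for any one integer $t$. A list of integers $x_i$ *realizes* $\mu$ if $\mu(P)=\sum_iP(x_i)$ for all such $P$. We write $\|\mu\|_J=\sup\{|\mu(P)|:\max_J|P|\le1\}$. The following lemma is proved in Appendix A.

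**Lemma 3.** *There are universal constants $A_1$ and $\delta\le1/100$, with $1/\delta$ a positive integer, for which the following holds. Let $[a,b]\subseteq[0,M]$ have integer endpoints and length $\ell$, with $\min\{\ell,\rho\ell\}\ge A_1$. Suppose all observations so far lie to the left of $a$, and $u$ is settled at $a$. Let $\mu$ be integral, with $\|\mu-\rho\int_a^b\|_{[a,b]}\le\delta\rho\ell$. Then we can add binary observations in $[a,b)$, whose covariates realize $\mu$, so that $u\ge0$ on $[a,b]$ and $u$ is settled at $b$.*

For an integer $t$, let $\mu_t$ be the integral functional with value $\lfloor\rho\int_0^t\binom{x-t}{r}dx\rfloor$ on $\binom{x-t}{r}$. With $\Delta$ the forward difference, set
$$\mu_{t,p,q}(P)=\mu_t(P)-p\,\Delta P(t)-q\,\Delta^2P(t).$$
A *cell* is a dyadic subinterval $[a,b]$ of $[0,M]$ with length $\ell=2^jS$, $j\ge0$. An integer triple $(t,p,q)$ is *admissible* for the cell if $t$ lies in its middle half, $\delta p\in\mathbb Z$, $0\le p\le\epsilon\rho\ell^2$ and $0\le q\le\epsilon\rho\ell^3$.

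At every point of an interval $J$ with $|J|\ge1$ we have $|\Delta^rP|\le C|J|^{-r}\max_J|P|$. We can therefore fix $\epsilon$ small, and then $A$ large, so that Lemma 3 applies to $\mu_{t,p,q}-\mu_a$ on $[a,t]$ and to $\mu_b-\mu_{t,p,q}$ on $[t,b]$.

Now take any partition of $[0,M]$ into cells, with one admissible triple for each cell. Repeated use of Lemma 3 gives $m$ observations with $u\ge0$ on $[0,M]$. For each triple, the observations to the left of $t$ realize $\mu_{t,p,q}$. The responses contribute an integer to $u(t)$, and $u(t)\in[0,1)$. Writing $\{\cdot\}$ for the fractional part, we obtain
$$u(t)=\{U_{t,p}+q\,d_t\},\tag{5}$$
where
$$U_{t,p}=\alpha+\beta t+\mu_t\big(g(x)(t-x)\big)+p\,g(t+1),\qquad d_t=2\big(g(t+2)-g(t+1)\big).$$
The number $d_t$ is deterministic and of order $1/M$.

*Step 2: making $u$ small.* Call a cell of length $\ell=2^jS$ *good* if some admissible triple makes the right side of (5) at most $\eta=\rho\ell^4/M^2$. We claim that
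$$\mathbb P(\text{the cell is not good})\le C\,2^{-6j}.\tag{6}$$

The variables $U_{t,p}$ are uniform and pairwise independent modulo one. For $t\ne t'$ this follows by conditioning on $\gamma$ and using $(\alpha,\beta)$. For $t=t'$, the difference of the two variables is a constant plus a nonzero integer multiple of $\gamma$, and each variable is uniform given $\gamma$.

Let $E_t$ be the set of $z\in\mathbb R/\mathbb Z$ with $\{z+qd_t\}\le\eta$ for some admissible $q$. If $\rho\ell^3\ge C_1M$ for a suitable constant $C_1$, then $\eta\ge d_t$ and the multiples $qd_t$ go around the circle. In that case $E_t$ is the whole circle and the cell is always good. For large $A$, this includes the cell $[0,M]$.

Otherwise $E_t$ has measure at least $c\rho\ell^3\min\{\eta,1/M\}$. There are at least $c\rho\ell^3$ admissible pairs $(t,p)$. By (4), the expected number with $U_{t,p}\in E_t$ is at least
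$$c\min\Big\{2^{10j}\,\frac{L^3S^5}{k^2},\ 2^{6j}\,\frac{L^2S^3}{k}\Big\}\ge c\,2^{6j}.$$
Chebyshev's inequality gives (6).

Starting from $[0,M]$, split a cell longer than $S$ whenever both of its halves are good. This ends in a partition into good cells $I_1,\dots,I_R$, listed from left to right. A final cell longer than $S$ has a half that is not good. By (6), the final cell $I$ containing a given point therefore has $\mathbb E|I|^4\le CS^4$. With probability at least $3/4$,
$$\sum_r|I_r|^5+M|I_1|^4+M|I_R|^4\le CMS^4.\tag{7}$$
Apply Step 1 to this partition, using triples that witness goodness. Each $I_r$ then contains a point $t_r$ with $u(t_r)\le\rho|I_r|^4/M^2$.

*Step 3: the two ends.* Redefine $u$ outside $[0,M]$ so that it is continuous, is linear on $[-M,0]$ and on $[M,2M]$, and vanishes outside $(-M,2M)$. Then $u\ge0$ everywhere. This creates an additional slope jump $s_z$, with $|s_z|\le2$, at each $z\in\{-M,0,M,2M\}$. We supply these jumps with further observations.

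Let $\bar g$ equal $g$ on $[0,M]$ and continue along the tangent lines outside. Each $\bar g(z)$ is uniform on a subinterval of $(1/4,1/2)$ of length $\delta$. By Dirichlet's theorem, it lies within $1/(dm)$ of a reduced fraction with denominator $d\le m$. A union bound shows that the probability that this is possible with $d\le\delta m/100$ is at most $4/100$. Fix $(\alpha,\beta,\gamma)$ so that (7) holds and all four denominators exceed $\delta m/100$.

The numbers $w\bar g(z)$, for integers $m\le w\le2m$, are then $C/m$-dense modulo one. Choose such a $w$ and an integer $a$ with $|w\bar g(z)-a-s_z|\le C/m$. For large $A$ we have $0\le a\le w$. Place $w$ observations at $z$, of which $a$ are ones, and give each the *target value* $(a+s_z)/w=\bar g(z)+O(m^{-2})$.

Give the observations from Step 1 the targets $g(x_i)$. We have used at most $9m\le n$ observations. Place the remaining ones at $2M+1$, with response and target equal to one. If $\theta\in\mathbb R^n$ is the vector of targets, then $v=\theta-y$ is balanced and $u_v=u\ge0$.

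*Step 4: counting knots.* Identify functions with their vectors of values. For any convex piecewise linear $f$, expanding $\|\hat f-y\|_2^2\le\|f-y\|_2^2$ and using (1) with $u\ge0$ gives
$$\|\hat f-\theta\|_2^2\le\|f-\theta\|_2^2+2\sum_t\kappa_f(t)u(t).$$
Let $f$ interpolate $g$ at $t_1,\dots,t_R$, with slope $g'(0)$ to the left of $t_1$, slope $g'(M)$ on $[t_R,2M]$, and $f(2M+1)=1$. This function is convex, and its kink at $2M$ contributes nothing because $u(2M)=0$.

The interval $[t_r,t_{r+1})$ contains at most $C\rho(|I_r|+|I_{r+1}|)$ observations, and on it $|f-g|\le C(|I_r|+|I_{r+1}|)^2/M^2$. On $[-M,t_1]$ we have $|f-\bar g|\le C|I_1|^2/M^2$, and similarly on $[t_R,2M]$. Finally, $\kappa_f(t_r)\le C(|I_{r-1}|+|I_r|+|I_{r+1}|)/M^2$, with absent cells omitted. By (7),
$$\|\hat f-\theta\|_2^2\le C\rho M^{-4}\cdot MS^4+Cm^{-3}\le Cm/k^4.\tag{8}$$

Let $T$ be a large constant power of two. We may assume $k\ge T$. By (7), the $I_r$ longer than $TS/8$ have total length at most $CM/T^4$. So in at least half of the $k/T$ cells of length $TS$, each eighth is a union of some of the $I_r$. Each such eighth, taken half-open, contains $TL/8$ observations from Step 1.

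Suppose $\hat f$ has no knot inside one of these cells. There $g-\hat f$ is a quadratic with leading coefficient $\delta/M^2$. Among any three points taken from the first, fourth and seventh eighths, one has $|g-\hat f|\ge c(T/k)^2$. The cell thus contributes at least $cTL(T/k)^4$ to the left side of (8).

If $\hat k<k/(4T)$, these contributions total at least $cT^4m/k^4$. This contradicts (8) for large $T$. Hence $\hat k\ge k/(4T)$. ∎

## 3 Real-valued covariates

Theorem 1 shows that the worst case is linear once the grid is fine enough. Without a grid we can compute it exactly, using a remnant of level-set averaging.

Cut the ordered sample between every two consecutive sites that are both knots, and call the resulting parts *segments*. By (2), $\hat u$ vanishes across each cut. Hence $\hat f$ and $y$ have the same mean on each segment. Moreover,
$$\text{no three segments have the same mean.}\tag{9}$$
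Indeed, suppose three have mean $\lambda$. The outer two contain sites with $\hat f\le\lambda$, and the middle one contains a site with $\hat f\ge\lambda$. Convexity makes $\hat f$ constant between the two outer sites, although the middle segment contains a knot.

**Theorem 4.** *For every $n\ge3$,*
$$\max_{x\in\mathbb R^n}\ \max_{y\in\{0,1\}^n}\hat k(x,y)=\Big\lfloor\frac n2+\sqrt{\frac n2-1}\Big\rfloor+1 .$$
*The maximum is attained with distinct covariates.*

*Proof.* A segment with $q$ knots has at least $2q-1$ observations. Call it *tight* if equality holds. A tight segment has no ties, and its knots alternate with its other sites. Let $T$ count the tight segments other than the first and last segments. Then $2\hat k-n\le T+2$.

In these $T$ segments, every knot has response $0$ by Lemma 2. At any other site $x_i$, the function $\hat u$ is nonnegative and vanishes at both neighboring sites, so $\hat f(x_i)\le y_i$. Thus the responses spell the word $0(10)^a$ for some $a\ge0$, unless $\hat f$ vanishes at a non-knot and hence at both neighboring knots.

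Since $\hat f$ vanishes at no more than two knots, this exception occurs at most once. If it occurs, no segment is the word $0$, and we count the exceptional segment as that word. By (9) each word occurs at most twice. The first $T$ terms of $1,1,3,3,5,5,\dots$ sum to $\lceil T^2/2\rceil$, so $T^2/2\le n-2$. This gives the upper bound.

**Lower bound.** Let $d$ be the claimed maximum and put $T=2d-n-2$. Then $T\ge1$, $T\equiv n\pmod 2$ and $\lceil T^2/2\rceil\le n-2$. Take the words $0(10)^a$ for the first $T$ terms of $a=0,0,1,1,2,2,\dots$. Increase the last $a$ until their total length is $n-2$, which parity allows. Arrange the words outward from the center, alternately to the right and to the left, and put a single $1$ at each end. For example, $n=15$ gives
$$1\ \mid\ 010\ \mid\ 0\ \mid\ 0\ \mid\ 010\ \mid\ 01010\ \mid\ 1 .$$
We choose the design so that the knots are the zeros and the two ends. Their number is $(n-2+T)/2+2=d$.

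The end points get fitted value $1$, and each word $0$ gets fitted value $0$. For a word on the right with $a\ge1$, give its zeros the values $\theta+l\epsilon$, $l=0,\dots,a$. Place its $l$th one a fraction $\lambda_l$ of the way between the neighboring zeros, so that its fitted value is $\theta_l=\theta+(l-1+\lambda_l)\epsilon$. The slopes of $u_v$ just after the zeros are
$$s_0=\theta,\qquad s_l=s_{l-1}+(\theta_l-1)+\theta+l\epsilon .$$
The function $u_v$ vanishes at every zero, and on the gap following the word, provided that
$$s_{l-1}=(1-\lambda_l)(1-\theta_l)\quad(1\le l\le a),\qquad s_a=0.$$

At $\epsilon=0$, these equations are solved by $\theta=a/(2a+1)$ and $\lambda_l=l/(a+1)$. The Jacobian in $(\theta,\lambda)$ is nonsingular there: we have $s_a=(2a+1)\theta-a$, and the $l$th equation involves only $\theta$ and $\lambda_l$, the latter with nonzero coefficient. The implicit function theorem gives a nearby solution for small $\epsilon>0$. It has $s_0,\dots,s_{a-1}>0$, so $u_v\ge0$. Words on the left are handled by reflection.

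For small $\epsilon$, the values at the intended knots strictly decrease and then strictly increase, with at most one tie at the bottom. The equations above do not involve the distances between consecutive knots. We can therefore choose those distances to make the slopes strictly increasing. Then (2) holds. ∎

This design is finely tuned. A typical continuous design lies between the two previous results.

**Theorem 5.** *If $X_1,\dots,X_n$ are independent and uniform on an interval, then*
$$\max_{y\in\{0,1\}^n}\hat k(X,y)=(1+o_p(1))\,\frac{n}{2\log_2n}.$$

Informally, each knot requires a coincidence of precision $n^{-2}$, and it takes $2\log_2n$ responses to arrange one.

*Proof.* Write $\Lambda=\log_2n$. Since $\hat k$ is invariant under affine changes of $x$, we may take $x_1=0$ and independent standard exponential gaps $e_i=x_{i+1}-x_i$. With probability tending to one:

- every gap exceeds $n^{-3/2}$;
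- every run of $r$ gaps has sum at most $C(r+\Lambda)$;
- every run of $r\ge\Lambda^2$ gaps has sum at least $r/2$.

Fix $\epsilon\in(0,1/20)$.

**Upper bound.** Divide the indices into blocks of size $b=\lceil\Lambda^2\rceil$, and consider any $y$. Keep only the full blocks that lie between the first and last interior knots, at least $n/\Lambda^2$ indices from both. On these, Lemma 2 and convexity give $|\hat f'|\le2\Lambda^2/n$. Also discard the blocks whose slope jumps total more than $\Lambda^6/n^2$, of which there are at most $4n/\Lambda^4$. Altogether we have discarded $O(n/\Lambda^2)$ knots.

Only $O(n^{2/3})$ pairs of knots have adjacent indices. Indeed, at most $n^{2/3}$ segments are longer than $n^{1/3}$, the others have $O(n^{2/3})$ possible means, and (9) applies. Call any other pair $j<j'$ of consecutive knots a *long piece*. It suffices to show that, with probability tending to one, no $y$ has a retained block with $q=\lceil(1+\epsilon)b/(2\Lambda)\rceil$ long pieces.

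Such a block contains consecutive knots $j^-<j<j^+$ with $\hat f(x_j)>0$. By Lemma 2, $y_j=0$ and
$$\sum_{j^-<i<j^+}(\hat f(x_i)-y_i)\ \le\ 0\ \le\sum_{j^-\le i\le j^+}(\hat f(x_i)-y_i).$$
The first inequality shows that one of these responses is $1$, and that $\hat f\le1-1/b$ somewhere in the block. The second then shows that $\hat f\ge1/b$ somewhere in the block. Since $\hat f$ varies by $O(\Lambda^4/n)$ there, it stays in $[1/(2b),1-1/(2b)]$. It is also within $C\Lambda^8/n^2$ of an affine function.

Translate the block to start at $0$. By rounding, there are $c_0,c_1,c_2\in n^{-3}\mathbb Z$ with $c_0\in[1/(3b),1-1/(3b)]$, $|c_1|\le3\Lambda^2/n$ and $|c_2|\le n$ such that
$$\tilde u(t)=c_2t+\sum_{i\in\text{block}}(c_0+c_1x_i-y_i)(t-x_i)_+$$
changes by at most $\eta=\Lambda^{13}/n^2$ across each long piece. Here $c_2$ approximates the slope of $\hat u$ just before the block.

Now fix the block, its responses, $(c_0,c_1,c_2)$, and the indices of the $q$ pieces. Condition on all sites except one *free* site $x_{j'-1}$ in each piece $(j,j')$. The free sites are independent and uniform on intervals of lengths $e_{j'-2}+e_{j'-1}$. These lengths are independent, and their reciprocals have mean one.

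The change of $\tilde u$ across a piece does not depend on later free sites. When the block has length at most $Cb$, the derivative of this change in the piece's own free site has magnitude at least $1/(4b)$. So the probability that the block has such a length and all $q$ changes are at most $\eta$ is at most $(8b\eta)^q$. A union bound over everything we fixed gives
$$n^{O(1)}\,2^b\,b^{2q}(8b\eta)^q\le2^{-\epsilon b+o(b)}\to0 .$$

**Lower bound.** An *arch* of even length $\ell$ is a walk $W_0,\dots,W_\ell$ with steps $\pm1$ and $W_0=W_\ell=0$, which is nonnegative up to some time and negative from then through time $\ell-1$. We need the following lemma, proved in Appendix B.

**Lemma 6.** *Fix $\epsilon\in(0,1/20)$ and let $\eta=2^{-(1-2\epsilon)\ell}$. Call $(e_0,\dots,e_{\ell-1})$ rich if, for every $\tau\in[0,\epsilon^2\ell^2/7]$, some arch satisfies $|\tau+\sum_{i<\ell}W_ie_i|\le\eta$. Independent standard exponentials are rich with probability tending to one as $\ell\to\infty$.*

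Take $\ell=2\lceil\Lambda/(1-3\epsilon)\rceil$, so that $\eta\le n^{-2-\epsilon}$, and put $\sigma=\Lambda^{-4}$. Let $g_0(x)$ be $\frac12-\sigma(3-(x/x_n)^2)$, plus a constant in $[0,1/n)$ chosen to make $\sum_ig_0(x_i)$ an integer. Write $G^0_i=\sum_{l\le i}g_0(x_l)$.

*Choosing the knots.* A *window* is an index range $[p,p+\ell]$. Cut $[1,n-\ell-1]$ into slots $[a,a+\ell+2]$ with disjoint gaps, ignoring any remainder. Call a slot *usable* if its windows at $p=a+1$ and $p=a+2$ both have rich gaps, and $2G^0_{a+1}$ is at least $40\sigma\ell$ away from the integers. One of these two windows then has $\{G^0_p\}\in[10\sigma\ell,\frac12-10\sigma\ell]$, and we select it. We also select $[n-\ell,n]$, which is rich with probability tending to one. Let $\mathcal J$ consist of $1$ and the right ends of the selected windows.

Richness fails independently across slots, with probability $o(1)$. So it fails for a fraction $o_p(1)$ of the slots, and the longest run of failures has $o_p(\Lambda)$ slots. Modulo one, $2G_i^0$ moves in a fixed direction by steps of order $\sigma$. So the other requirement fails on runs of $O(\ell)$ indices, spaced at least $c\Lambda^4$ apart.

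Therefore, with probability tending to one, $|\mathcal J|=(1-o(1))n/\ell$, and every piece between consecutive elements of $\mathcal J$ has $o(\Lambda^2)$ indices and length $o(\Lambda^2)$. Richness also forces every piece to have length at least one.

*Choosing the responses.* Let $g$ interpolate $g_0$ linearly on $\mathcal J$, shifted by a constant so that $\sum g(x_i)=\sum g_0(x_i)$. Its partial sums satisfy $G_i=G_i^0+O(\Lambda^4/n)$. Also $\sigma\le\frac12-g\le4\sigma$, and each slope jump of $g$ is at least $c\sigma/n^2$. Let $u=u_v$ for $v_i=g(x_i)-y_i$, and let $s_i=u'(x_i+)$.

In a selected window, let the responses $y_{p+1},\dots,y_{p+\ell}$ follow an arch, with $0$ for an up-step and $1$ for a down-step. Elsewhere take $y_i=\lfloor G_i\rfloor-\lfloor G_{i-1}\rfloor$, which maintains $s_i=\{G_i\}\ge0$. In a window,
$$s_{p+i}=\phi_i+\tfrac12W_i,\qquad \phi_i=\{G_p\}-\sum_{l=1}^i\big(\tfrac12-g(x_{p+l})\big).$$
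We have $\phi_i\in[\sigma,\frac12-\sigma]$, except that $\phi_\ell=0$ in the last window because $G_n$ is an integer. Hence $s_{p+\ell}=\{G_{p+\ell}\}$ and $s_n=0$.

On each piece, $u$ rises and then falls, and its first and last slopes have magnitude at least $\sigma$. Its net change is $\frac12(\tau+\sum_iW_ie_{p+i})$, where $0\le\tau=o(\ell^2)$ does not depend on the arch. By richness, we can choose the arches to make every net change at most $\eta/2$ in magnitude. At every site inside a piece, $u$ then exceeds its chord by at least $\sigma n^{-3/2}-\eta$.

*Correcting the fit.* Let $h_j$, $j\in\mathcal J$, be the hat basis of the linear splines on $\mathcal J$. Each $\sum_ih_j(x_i)v_i$ is a difference of two chord slopes of $u$, or a single one at either end. So it has magnitude at most $\eta$.

The Gram matrix $\Gamma_{jj'}=\sum_ih_j(x_i)h_{j'}(x_i)$ is tridiagonal. It satisfies $I\preceq\Gamma\preceq BI$ with $B=\Lambda^2$, where the lower bound comes from the terms $i\in\mathcal J$. The matrix $(I-\Gamma/B)^r$ has at most $2r+1$ nonzero entries per row, each of magnitude at most $(1-1/B)^r$. By the Neumann series, the absolute row sums of $\Gamma^{-1}$ are at most $2B$.

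There is thus a spline $h$ with $|h|\le2B\eta$ such that $g+h-y$ is orthogonal to every $h_j$. This residual is balanced, and its function $u_{g+h-y}$ vanishes on $\mathcal J$. On each piece, that function is within $\eta\Lambda^{O(1)}$ of $u$ minus its chord, so it is positive at all other sites. Since $B\eta=o(\sigma/n^2)$, every slope jump of $g+h$ is positive.

By (2), $\hat f=g+h$. Hence $\hat k=|\mathcal J|=(1-3\epsilon-o(1))\,n/(2\Lambda)$, and $\epsilon$ was arbitrary. ∎

### 3.1 Comparison with previous results

The closest results are the isotonic bounds of Dimitriadis et al. (2023) and Rossellini et al. (2026). We use their counting idea for segments, but a single segment can contain arbitrarily many knots. Earlier work on the knots of convex regression studies their spacing under a smooth signal and random noise (Mammen, 1991; Groeneboom et al., 2001). The design is also known to affect the risk of convex regression (Guntuboyina and Sen, 2015; Bellec, 2018). None of these results bounds $\hat k$ uniformly over responses.

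Several of our tools have classical ancestors. Bounding a nonzero integer determinant from above is the method of Jarník (1926) and of Bombieri and Pila (1989). For the equispaced design, (3) is in essence the divided-difference bound for lattice points on a curve (see Huxley and Sargos, 1995). The random shift in Step 2 is in the spirit of Bárány and Matoušek (2005). Lemma 7 below is an elementary relative of the Hilbert–Kamke problem (Kamke, 1921). The growth argument in Lemma 6 is adapted from Lueker (1998).

## 4 Discussion

Binary responses do limit the complexity of convex regression, but to an extent set by the design. For uniform covariates, rounding to $n$ equally spaced values lowers the worst case from about $n/(2\log_2n)$ to $O(n^{4/5})$. The isotonic worst case is the same for all designs without ties.

We have not determined the order for the single design $x_i=i$, where we prove only the upper bound $O(n^{4/5})$. For that design the parameters $p$ and $q$ in (5) are unavailable. Counting the remaining choices suggests the order $n^{3/5}$, but this is only a heuristic.

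We also do not know whether the maximum in Theorem 1 at $N=n$ is asymptotic to a constant times $n^{4/5}$. Our construction is random, and it would be interesting to find an explicit one that plays the role of the Farey series.

## A Proof of key lemma

We first show that every integral functional close to a uniform distribution comes from a design.

**Lemma 7.** *There are universal constants $\epsilon_0,A_0>0$ with the following property. Let $J$ be an interval of length $\ell$, with $\min\{\ell,\rho\ell\}\ge A_0$. Every integral $\mu$ with $\|\mu-\rho\int_J\|_J\le\epsilon_0\rho\ell$ is realized by a list of integers in the interior of $J$.*

*Proof.* Translate by an integer so that the midpoint of $J$ is within one of $0$, and put $R=\lfloor\ell/5\rfloor$. Then $[-2R,2R]$ lies in the interior of $J$. We first construct a functional $\omega$, with $\|\omega\|_J\le C$, such that $\omega+\nu$ can be realized for every integral $\nu$ with $\|\nu\|_J\le4$.

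For such a $\nu$ we have $|\nu(1)|\le4$ and $|\nu(x)|\le12R$. Choose $16+\nu(1)$ integers $\xi_i\in[-R,R]$ with sum $\nu(x)$. The functional
$$\nu'(P)=\nu(P)+16P(0)-\sum_iP(\xi_i)$$
is integral, has norm at most $40$, and vanishes on affine functions. So $\nu'(P)=aP''(0)+bP'''$, where $a=\nu'\big(\binom x2\big)$ and $b=\nu'\big(\binom{x+1}3\big)$ are integers of sizes $O(R^2)$ and $O(R^3)$.

Write $b=Z_1+RZ_R$ with integers $Z_R$ and $0\le Z_1<R$, and set $Z_0=a-Z_1-Z_R$. For a universal integer $B$,
$$\nu'(P)=\sum_{t\in\{0,1,R\}}Z_tP''(t),\qquad |Z_t|\le BR^2 .$$
By the four-square theorem, each $BR^2+Z_t$ is a sum of $8B$ squares $z^2$ with $0\le z\le R$. For cubics, $P(t+z)+P(t-z)=2P(t)+z^2P''(t)$. The points $t\pm z$ and $\xi_i$ therefore realize $\omega+\nu$, where
$$\omega(P)=16P(0)+\sum_{t\in\{0,1,R\}}\big(16B\,P(t)+BR^2P''(t)\big).$$
Taking $\nu=0$ shows that $\omega$ is integral and has bounded norm.

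Next let $z_1,\dots,z_4$ be the integers nearest to the points $\frac18,\frac38,\frac58,\frac78$ of the way along $J$. By Lagrange interpolation, every functional has the form $\sum_r\lambda_rP(z_r)$, with each $|\lambda_r|$ at most $C$ times its norm. For $\rho\int_J$ the coefficients are $\rho\ell\big(\frac{13}{48},\frac{11}{48},\frac{11}{48},\frac{13}{48}\big)+O(\rho)$.

So the coefficients $\lambda_r$ of $\mu-\omega$ are positive when $\epsilon_0$ is small and $A_0$ is large. Rounding them down gives
$$\mu(P)=\sum_r\lfloor\lambda_r\rfloor P(z_r)+\omega(P)+\nu(P),$$
where $\nu$ is integral and $\|\nu\|_J\le4$. Both the sum and $\omega+\nu$ can be realized. ∎

*Proof of Lemma 3.* Let $J_1,J_2,J_3$ be the thirds of $[a,b]$. We place four zeros at $a$, then zeros inside $J_1$, ones inside $J_2$, and zeros inside $J_3$. The last three lists will realize functionals $\nu_1,\nu_2,\nu_3$ with
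$$\mu(P)=4P(a)+\nu_1(P)+\nu_2(P)+\nu_3(P).\tag{10}$$
After adding these observations,
$$u'(b-)=u'(a-)+\mu(g)-\nu_2(1),$$
$$u(b)=u(a)+\ell u'(a-)+\mu\big(g(x)(b-x)\big)-\nu_2(b-x).$$
Choose the integers $\nu_2(1)$ and $\nu_2(b-x)$ so that $u$ is settled at $b$. Put $E=\delta\rho\ell+1$. Since $\frac13\le g\le\frac13+5\delta$ on $[0,M]$,
$$\nu_2(1)=\rho\int_{J_2}1\,dx+O(E),\qquad \nu_2(b-x)=\rho\int_{J_2}(b-x)\,dx+O(E\ell),$$
with constants that do not depend on $\delta$.

Define $\nu_2$ on $\binom{b-x}{2}$ and $\binom{b-x}{3}$ by rounding $\rho\int_{J_2}$. Define $\nu_1$ on all four polynomials $\binom{b-x}{r}$ by rounding $\rho\int_{J_1}$, and define $\nu_3$ by (10). All three functionals are integral.

For a cubic $P$, the coefficient of $\binom{b-x}{r}$ is at most $C\ell^{-r}\max_{[a,b]}|P|$ in magnitude, and $\max_{[a,b]}|P|\le C\max_{J_i}|P|$. Hence $\|\nu_i-\rho\int_{J_i}\|_{J_i}\le CE$ for $i=1,2,3$. For small $\delta$ and large $A_1$, Lemma 7 realizes each $\nu_i$.

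Finally, the four zeros make $u'(a+)\ge-1+\frac43>0$. The slope of $u$ then increases on $J_1$, decreases on $J_2$, and increases on $J_3$ to a negative value. So $u$ first rises and then falls on $[a,b]$. It is nonnegative at both ends, and hence throughout. ∎

## B Proof of Lemma 6

Call $\sum_iW_ie_i$ the *area* of a walk. Put $T=\lceil\ell^{2/3}\rceil$ and $m=2\lfloor\epsilon\ell/2\rfloor$. We use arches made of three parts, each starting and ending at $0$:

1. a nonnegative walk of length $\ell-12T-m$;
2. $3T$ *switches*, each of which is either $0,1,0,1,0$ or $0,1,2,1,0$;
3. a strictly negative excursion of length $m$.

Every assertion below about the $e_i$ holds with probability tending to one.

*Part 1.* Concatenating nonnegative bridges of length about $\sqrt\ell$, which are counted by Catalan numbers, gives $2^{(1-\epsilon-o(1))\ell}$ choices of height at most $\sqrt\ell$. Keep $\lfloor1/(\ell\eta)\rfloor$ of them. Each has height at least one at odd times, so all their areas lie in $[\ell/3,2\ell^{3/2}]$.

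The difference of two of these areas has density at most $1/2$. So the expected fraction of areas lying within $\eta$ of another is at most $1/\ell$. The $\eta/2$-neighborhood of the set of areas therefore has measure at least $1/(3\ell)$. Its intersection $F_0$ with some unit interval $I$ has measure at least $\ell^{-3}$.

*Part 2.* Give each switch an independent, uniformly random default shape. Changing the $r$th switch from its default adds $\xi_r$ to the area. The $\xi_r$ have density $e^{-|t|/2}/4$, and are independent of each other and of Part 1. The total default area only translates the set of attainable areas, so we ignore it for now.

For $r\le T$ let $F_r=(F_{r-1}\cup(F_{r-1}+\xi_r))\cap I$. Suppose $F_{r-1}$ has measure $v$. The gain in measure is at most $v$. Its conditional mean is at least $v(1-v)/8$, because the density of $\xi_r$ exceeds $1/8$ on $[-1,1]$. Hence $1/v-1$ shrinks in conditional mean by a factor of at most $15/16$ at each step. By Markov's inequality, $|I\setminus F_T|\le e^{-T/20}$.

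Among the next $T$ switches, at least $T/10$ have $|\xi_r|\le1/4$. Given which ones do, these variables are independent with density at most $3$. For $z$ in the middle half of $I$, the probability that $z-\xi_r\notin F_T$ for all of them is at most $(3e^{-T/20})^{T/10}=o(\eta)$. So the set of such $z$ has measure less than $\eta/2$. Every point of the middle half is therefore within $\eta$ of an attainable area.

Among the last $T$ switches, at least $T/40$ have $\xi_r\in[1/4,1/2]$. Each of these lengthens the covered interval by at least $1/4$. Restoring the default area, we obtain an interval $H\subseteq[\ell/4,3\ell^{3/2}]$ of length at least $T/160$, every point of which is within $\eta$ of an area of Parts 1 and 2 together.

*Part 3.* The shallowest negative excursion has area at least $-3m$, and the deepest has area at most $-m^2/5$. We can pass from one to the other by lowering one local maximum at a time. Each move changes the area by at most $2\max_ie_i\le4\log\ell$, which is less than $|H|$.

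For every $0\le\tau\le\epsilon^2\ell^2/7$ and large $\ell$, we have $\tau+H\subseteq[3m,m^2/5]$. So some excursion has area $-a$ with $a-\tau\in H$. Choosing Parts 1 and 2 with area within $\eta$ of $a-\tau$ completes the arch. ∎
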